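# One Cluster Short: Tight Conditional Bounds for k-Means Clustering with Missing Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganian, Hamm, Korchemna, Okrasa and Simonov showed that k-means clustering of incomplete data over a fixed domain of $q$ values is fixed-parameter tractable in the incidence treewidth $w$ of the known entries. Their running time is double-exponential in $w$, and we determine how far it can be improved.

We prove that $q^w$ clusters always suffice for cost zero and that this number is optimal. With one cluster fewer, deciding whether cost zero is possible requires time $2^{\Omega(q^w)}$ under the Exponential Time Hypothesis (ETH). We match this bound with an algorithm that works for every $k$.

Under the Strong ETH, and given a tree-decomposition, we also determine the optimal constant in the exponent for every fixed $k\ge2$ and for regularly growing $k=o(q^w)$. Finally, we show that the same authors' two algorithms for real-valued data have asymptotically optimal exponents under ETH.

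## 1. Introduction

In k-means clustering, the rows of a matrix are to be represented by $k$ centers with total squared error at most $\ell$. In applications such as rating prediction, most entries are unknown, and a binary *mask* specifies which ones contribute to the error. The resulting problem is MEANS CLUSTERING WITH MISSING ENTRIES (MCME). Its case $\ell=0$ asks for a completion of a partial matrix with at most $k$ distinct rows (Ganian et al., 2018).

Ganian et al. (2022) studied MCME through the *incidence graph* of the mask, which has an edge between a row and a column for each known entry. For a fixed domain of size $q$ and incidence treewidth $w$, they combine two facts: the problem can be solved in time $q^{O(kw)}$ per row and column, and $(w+1)q^{w+1}$ clusters always suffice for cost zero. This gives parameter dependence $2^{O(w^2q^w)}$. For real-valued data, they obtain dependence $\tau^{O(\tau)}$, where $\tau$ is the primal treewidth or the local feedback edge number. Soheil et al. (2025) later took the same approach to the $k$-center objective. We are not aware of earlier improvements of these three running times, or of lower bounds matching them.

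**Contribution.** Throughout, $q\ge2$ is fixed, and the matrix has $n$ rows and $d$ columns. Our main result locates the number of clusters at which the problem becomes trivial, and shows that the problem has its full difficulty immediately below that number.

> **Result 1:** At incidence treewidth $w$, cost zero is always achievable with $q^w$ clusters, and not always with fewer. For $k=q^w-1$ and $\ell=0$, ETH excludes time $2^{o(q^w)}(n+d)^{O(1)}$. For all $k$ and $\ell$, time $2^{O(q^w)}(n+d)$ suffices.

A matrix with only $w$ columns has the same threshold $q^w$. For such a matrix, however, the case $k=q^w-1$ is easy, since one can try all $q^w$ choices of the omitted center. Our lower bound rests on a gadget that behaves quite differently. Without exceeding width $w$, it turns a shortage of one center into a shortage of $\Omega(q^w)$ centers on a prescribed pattern. As $\ell=0$, the lower bound also applies to approximating the cost within any factor.

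For fewer clusters, we obtain the constant in the exponent under the Strong ETH (SETH). In the next two results, a tree-decomposition of width $w$ is given and polynomial factors are suppressed.

> **Result 2:** Let $k=o(q^w)$ tend to infinity with $w$, subject to mild regularity conditions. Then bounded-domain MCME can be solved in time $\binom{q^w+k}{k}^{1+o(1)}$, and SETH excludes time $\binom{q^w+k}{k}^{1-\varepsilon}$ for every $\varepsilon>0$.

For constant $k$, the centers have $q^k$ possible joint values in each column, so one might expect the optimal base to be $q^k$. It is smaller, because optimal centers are rounded means.

> **Result 3:** For fixed $k\ge2$, let $\beta=q^k-\lfloor\frac{q-1}2\rfloor^k-\lceil\frac{q-1}2\rceil^k$. Bounded-domain MCME can be solved in time $\beta^w$, and SETH excludes time $(\beta-\varepsilon)^w$ for every $\varepsilon>0$.

With two clusters, for instance, the base is 3 for binary data and 17 for five-star ratings. A short final reduction covers the remaining two algorithms of Ganian et al. (2022).

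> **Result 4:** Let $\tau$ be the primal treewidth plus the local feedback edge number of the incidence graph. ETH excludes time $2^{o(\tau\log\tau)}(n+d)^{O(1)}$ for real-valued MCME.

Several of our tools have precedents. Double-exponential lower bounds for problems in NP were proved by Cygan et al. (2016) and, for treewidth, by Foucaud et al. (2024). Like them, we address many objects by names of logarithmic length. Agrawal et al. (2023) use this idea for square coloring, along with a dynamic program that counts colors by type, as ours does for centers. For $q=2$, the threshold question is related to the colorings of signed graphs studied by Naserasr et al. (2024). List gadgets and gadgets realizing arbitrary relations are standard in SETH reductions (Lampis, 2020; Esmer et al., 2024). The main new ingredients are Theorem 3, Lemma 7 and Lemma 11.

## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$, and $[\![E]\!]$ for the 0/1 indicator of a condition $E$. Logarithms are binary unless indicated otherwise. The notation $O^*$ hides factors polynomial in the input size.

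**Notation and Problem Formulation.** In BOUNDED-DOMAIN MCME the domain is $D=\{0,\dots,q-1\}$, and in REAL-VALUED MCME it is $D=\mathbb R$. An instance consists of $A\in D^{n\times d}$, a mask $W\in\{0,1\}^{n\times d}$ and integers $k\ge1$, $\ell\ge0$. Only known entries are stored. A *solution* consists of centers $B_1,\dots,B_k\in D^d$, not necessarily distinct, and an assignment $\varphi:[n]\to[k]$. The question is whether some solution has cost
$$\sum_{W[v,c]=1}\big(A[v,c]-B_{\varphi(v)}[c]\big)^2\le\ell .$$

A *pattern* $P$ assigns values to some of the columns, and $|P|$ is the number of these columns. We identify each row with the pattern of its known entries. A center *matches* $P$ if it agrees with $P$ wherever $P$ is defined. A solution is *perfect* if it has cost zero, that is, if every row is matched by its center. In our constructions, all unspecified entries are missing.

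**Graphs of the Mask.** The incidence graph $G_I$ has the rows and columns as vertices, with an edge $vc$ whenever $W[v,c]=1$. The primal graph $G_P$ joins two rows if they have a common neighbor in $G_I$.

We use the standard notions of treewidth and nice tree-decompositions (Cygan et al., 2015). An instance has *width $w$* if it comes with a tree-decomposition of $G_I$ of width at most $w$. Our lower bounds also hold when $\mathrm{tw}(G_I)$ is exactly $w$, because adding an all-zero $w\times w$ block on fresh rows and columns does not change the optimum.

For a spanning tree $T$ of a connected graph $G$, let $\mathrm{lfen}(G,T)$ be the largest number of fundamental cycles through one vertex. The local feedback edge number $\mathrm{lfen}(G)$ is the minimum of this quantity over $T$.

**Hypotheses.** ETH asserts that, for some $\varepsilon>0$, 3-SAT on $N$ variables has no $O^*(2^{\varepsilon N})$ algorithm. SETH asserts that for every $\varepsilon>0$ there is an $r$ such that $r$-SAT has no $O^*(2^{(1-\varepsilon)N})$ algorithm (Impagliazzo & Paturi, 2001). An *$r$-CSP* has constraints on at most $r$ variables, each given by its allowed tuples.

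**Proposition 1** (Lampis, 2020). *Assume SETH. For every integer $b\ge2$ and every $\varepsilon>0$, there is an $r$ such that $r$-CSP with $N$ variables and domain size $b$ has no $O^*((b-\varepsilon)^N)$ algorithm.*

The next statement is the lower bound for PERMUTATION CLIQUE, phrased in terms of non-edges.

**Proposition 2** (Lokshtanov et al., 2018). *Assume ETH. Given $t$ and a set of tuples $(i,a,j,b)\in[t]^4$ with $i\ne j$ and $a\ne b$, one cannot decide in time $2^{o(t\log t)}$ whether there is a permutation $\pi$ of $[t]$ such that $\pi(i)\ne a$ or $\pi(j)\ne b$ for each given tuple.*

## 3. The Exact Threshold and a Faster Algorithm

We first determine how many clusters guarantee a perfect solution.

**Theorem 3.** *Every bounded-domain instance of width $w\ge1$ has a perfect solution with $q^w$ centers, computable in time $q^{O(w)}(n+d)$. Some instance of width $w$ has no perfect solution with fewer centers.*

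*Proof.* For the second claim, take $w$ columns and all $q^w$ fully known rows.

For the first, obtain $H$ from $G_I$ by making every bag a clique. Order the vertices by their first appearance in a top-down traversal of the decomposition. The earlier $H$-neighbors of each vertex then form a clique of size at most $w$.

We process the vertices in this order. For a row we choose its cluster, and for a column we choose the values of all $q^w$ centers. Call a set $X$ of at most $w$ processed columns *balanced* if every pattern on $X$ is matched by exactly $q^{w-|X|}$ centers. Subsets of balanced sets are balanced. On the processed vertices we maintain three invariants:

1. Rows adjacent in $H$ are in different clusters.
2. Every clique of $H$ consisting of at most $w$ columns is balanced.
3. Every known entry has cost zero.

Let the earlier neighbors of the next vertex $x$ consist of a set $X$ of $a$ columns and of $b\le w-a$ rows.

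**$x$ is a row.** As $X$ is balanced, at least $q^{w-a}>b$ centers agree with the known entries of $x$ in $X$. Assign $x$ to one that none of the $b$ rows uses.

**$x$ is a column and $a<w$.** Group the centers by their pattern on $X$. Split each group into $q$ parts of size $q^{w-a-1}$, one for each value in column $x$. The $b$ rows use distinct centers, and $q^{w-a-1}\ge w-a\ge b$. We can therefore choose the parts so that each of these centers receives its row's entry in $x$, whenever that entry is known. The set $X\cup\{x\}$ is then balanced.

**$x$ is a column and $a=w$.** Here $b=0$. Set $B_i[x]=\sum_{c\in X}B_i[c]\bmod q$. Any $w$ of the columns in $X\cup\{x\}$ determine the remaining one, so they distinguish all $q^w$ centers and are balanced.

Each case preserves the invariants and takes time $q^{O(w)}$. □

Below the threshold, we speed up the dynamic program of Ganian et al. (2022) by disregarding the order of the centers. Let $M=\binom{q^w+k}{k}$. The standard estimates for binomial coefficients give
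$$k\log(1+q^w/k)\ \le\ \log M\ \le\ k\log(1+q^w/k)+k\log e. \tag{1}$$

**Theorem 4.** *For $2\le k<q^w$, BOUNDED-DOMAIN MCME of width $w$ can be solved in time $M^{O(1)}(n+d)$. If $k\to\infty$ and $k/q^w\to0$, the time is $M^{1+o(1)}(n+d)$.*

*Proof.* Make the decomposition nice. A *snapshot* at a node specifies the clusters of the rows in its bag and the values of all centers on the columns in its bag. Its *record* is the minimum cost of an extension to all vertices appearing in the node's subtree. Records are computed as follows:

- At a leaf, the record is zero.
- At an introduce node, add to the child's record the cost of the edges between the new vertex and the bag.
- At a forget node, minimize over the child's snapshots that extend the given one.
- At a join node, add the two records and subtract the cost of the edges inside the bag.

Records are invariant under permutations of $[k]$, so we store one per orbit. An orbit is identified by a sorted list of $k$ pairs, each consisting of a center's pattern on the bag and its set of rows in the bag. Introduce and join nodes need at most two lookups per orbit. At a forget node, each orbit of the child updates the single orbit to which it restricts.

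Every orbit contains a snapshot whose centers are in lexicographic order. These snapshots can be enumerated directly, and their number is at most
$$\binom{q^{w+1}+k}{k}k^{w+1}\le M q^kk^{w+1}.$$
The total time is thus $M\cdot2^{O(k+w\log k)}(n+d)$.

By (1), we have $k\le\log M$, and $k=o(\log M)$ if $k/q^w\to0$. If $k\le q^{w/2}$, then $\log M\ge kw/2$. Otherwise $w\le2\log k$. In both cases $w\log k\le\frac{2\log^2k}{k}\log M$, and both claims follow. □

## 4. Hardness up to One Cluster Below the Threshold

We first encode a CSP using a number of clusters well below the threshold. We then raise that number to any desired value below $q^w$, increasing the width by only three. All instances in this section have $\ell=0$.

Two simple gadgets will be used. Suppose that the instance forces each of $k$ patterns $\nu_1,\dots,\nu_k$, called *names*, to be matched by exactly one center, with $B_i$ matching $\nu_i$.

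- To give a row $v$ the *list* $S\subseteq[k]$, add a fresh column $c$ in which $v$ has entry 1, and add the row $\nu_i\cup\{c\mapsto0\}$ for each $i\notin S$. A perfect solution extends to this gadget exactly when $\varphi(v)\in S$.
- To put two rows in *conflict*, give them entries 0 and 1 in a fresh column. A perfect solution extends exactly when they lie in different clusters.

**Lemma 5.** *Fix $r$ and let $c_r=rq(q-1)$. Given $k>c_r$, $p\ge1$ and an $r$-CSP over $D$ with at most $(k-c_r)p$ variables, one can construct an equivalent instance with $k$ clusters and width $\lceil\log_qk\rceil+p+1$. The time is polynomial in $k$, $p$ and the size of the CSP.*

*Proof.* Excluding one tuple of a constraint amounts to a disjunction of at most $h=r(q-1)$ literals of the form "variable $=$ value". We regard the CSP as a set of such clauses.

Create $\lceil\log_qk\rceil$ name columns and $p$ data columns. Add as rows $k$ distinct patterns $\nu_1,\dots,\nu_k$, each defined on all name columns. In a perfect solution, after renumbering, $B_i$ is the unique center matching $\nu_i$.

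Denote the last $c_r=qh$ indices by $o(b,\lambda)$, for $b\in D$ and $\lambda\in[h]$. For each of them, add a row consisting of its name and the value $b$ in every data column. Identify the variables with distinct pairs $(i,j)\in[k-c_r]\times[p]$. The value of variable $(i,j)$ is the entry of $B_i$ in data column $j$.

For a clause with literals "$(i_\lambda,j_\lambda)=b_\lambda$", add a fresh column $g$ and the following rows:

- for each $\lambda$, a row $\rho_\lambda$ with entry $b_\lambda$ in data column $j_\lambda$, entry 1 in $g$, and list $\{i_\lambda,o(b_\lambda,\lambda)\}$;
- a row $\sigma$ with entry 0 in $g$, whose list consists of all the indices $o(b_\lambda,\lambda)$.

In a perfect solution, $\sigma$ lies in some cluster $o(b_\lambda,\lambda)$. Column $g$ then forces $\rho_\lambda$ into cluster $i_\lambda$, so literal $\lambda$ is true.

Conversely, write a satisfying assignment into the data columns, give each center $o(b,\lambda)$ its prescribed values, and choose a true literal $\lambda$ in each clause. Assign $\sigma$ to $o(b_\lambda,\lambda)$, assign $\rho_\lambda$ to $i_\lambda$, and assign every other $\rho_\mu$ to $o(b_\mu,\mu)$. Let column $g$ be 0 at the center of $\sigma$ and 1 elsewhere. This extends to a perfect solution.

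Deleting the name and data columns from $G_I$ leaves a forest, which gives the width bound. □

For a list of centers, let $\mathrm{cnt}(P)$ be the number of them that match $P$. A *demand* is a requirement $\mathrm{cnt}(P)\ge t$, where $|P|\le w$ and $t$ is an integer with $0\le t\le q^{w-|P|}$.

**Observation 6.** *If the columns of $P$ lie in a common bag, a demand on $P$ can be enforced without exceeding width $w$.*

*Proof.* Add $w-|P|$ fresh columns, and $t$ rows extending $P$ by distinct patterns on all of them. The centers can be extended to match these rows exactly when $\mathrm{cnt}(P)\ge t$. Attach a bag containing the $w$ columns involved. For each new row, attach to it a copy of this bag that also contains the row. □

One would like to use demands to occupy all but a few centers. Demands on disjoint patterns cannot achieve this near the threshold: if they leave a pattern on three columns free, they occupy at most $q^w-q^{w-3}$ centers. The next lemma overcomes this with a long chain of overlapping demands.

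**Lemma 7.** *Let $I$ be an instance of width $w-3$ with $k_0\le q^{w-3}$ clusters, and let $k_0\le k<q^w$. In time polynomial in $|I|+k+w$, one can construct an equivalent instance of width $w$ with $k$ clusters.*

*Proof.* We construct demands on new columns, together with a pattern $P^*$ on three of these columns, such that:

1. Every list of $k$ centers meeting the demands has $\mathrm{cnt}(P^*)\le k_0$.
2. Some such list has $\mathrm{cnt}(P^*)=k_0$.

The new instance consists of the gadgets for these demands and the rows of $I$, each extended by $P^*$. By the first property, a perfect solution matches all rows of $I$ with at most $k_0$ centers. By the second, a perfect solution of $I$ extends to the new instance.

Put $U=q^{w-3}$, $\Delta=q^w-k\ge1$ and $T=U-k_0$.

If $T\le\Delta$, then $k-k_0\le(q^3-1)U$. Take three columns and let $P^*=000$. Distribute demands totalling $k-k_0$ over the other $q^3-1$ triples. Both properties hold.

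Now suppose that $T>\Delta$. Define the *deficit* of a pattern by
$$\delta(P)=q^{w-|P|}-\mathrm{cnt}(P).$$
Deficits may be negative. They are additive when a pattern is split according to further columns, and the empty pattern has deficit $\Delta$. To *saturate* $P$ is to demand $\delta(P)\le0$.

Write $T=t_0+L\Delta$ with $0\le t_0<\Delta$, and let $t_i=t_0+i\Delta$. Create columns $y_0,\dots,y_L$, $u_1,\dots,u_L$, $z$ and $z'$. Impose the following demands, where $*$ marks an unspecified value.

- **Start.** Demand $\delta(y_0=1)\le\Delta-t_0$, and saturate $y_0=a$ for every $a\ge2$.
- **Step $i\in[L]$.** On $(y_{i-1},y_i,u_i)$, saturate the three patterns $0{*}1$, $01{*}$ and ${*}10$. Also saturate every triple in $D^3$ except $001$, $011$, $010$, $110$ and $101$.
- **End.** On $(y_L,z,z')$, saturate every triple beginning with 0 except $P^*=000$.

**The first property.** We claim that each step enforces
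$$\delta(y_{i-1}=0)+\sum_{b\ne0}\delta(y_i=b)\le0. \tag{2}$$
Expand the left-hand side into deficits of triples. The triple $abc$ has coefficient $[\![a=0]\!]+[\![b\ne0]\!]$. From this expansion, subtract $\delta(0{*}1)+\delta(01{*})+\delta({*}10)$.

Every triple matching one of these three patterns had coefficient at least 1. Only $011$ and $010$ match more than one; each matches two and had coefficient 2. All remaining coefficients are therefore nonnegative.

The five exceptional triples $001,011,010,110,101$ had coefficients $1,2,2,1,0$, and these are exactly the amounts subtracted. Hence the left-hand side of (2) is a nonnegative combination of deficits of saturated patterns. This proves the claim.

The deficits of all values of $y_i$ sum to $\Delta$, so (2) says that
$$\delta(y_i=0)\ge\delta(y_{i-1}=0)+\Delta .$$
The start demands give $\delta(y_0=0)\ge t_0$, and thus $\delta(y_L=0)\ge T$. The end demands now give $\delta(P^*)\ge T$, which means $\mathrm{cnt}(P^*)\le k_0$.

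**The second property.** For step $i$, prescribe these deficits:

| triple | 001 | 011 | 010 | 110 | 101 | all others |
|---|---|---|---|---|---|---|
| deficit | $t_{i-1}$ | $-t_{i-1}$ | $t_{i-1}$ | $-t_{i-1}$ | $\Delta$ | $0$ |

On $(y_L,z,z')$, prescribe deficit $T$ for $000$, deficit $\Delta-T$ for $100$, and zero elsewhere.

In each of these tables, the deficits are at most $U$ and sum to $\Delta$. The numbers $U-\delta$ therefore describe a multiset of $k$ triples. In every table containing $y_i$, its value 0 has deficit $t_i$, its value 1 has deficit $\Delta-t_i$, and its other values have deficit zero.

Consecutive multisets thus agree on their only common column, and we can glue them one after another into $k$ centers. The three starred patterns have deficit zero, the remaining demands hold by construction, and $\mathrm{cnt}(P^*)=U-T=k_0$.

**Width and size.** The column triples used above form a path of bags. Add the columns of $P^*$ to every bag of the decomposition of $I$, and attach that decomposition to the last bag of the path. Observation 6 then gives width $w$.

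If $T\le\Delta$, the demands use $k-k_0$ rows. Otherwise $k>q^w-U\ge q^w/2$, and there are $O(k)$ demands with $O(k)$ rows each. □

To treat the different ranges of $k$ together, call a function $\kappa$ on the positive integers *admissible* if:

- it is positive, integer-valued, nondecreasing and unbounded;
- it is computable in time polynomial in $w$;
- $\kappa(w)<q^w$ and $\kappa(w+1)=O(\kappa(w))$.

**Theorem 8.** *Let $\kappa$ be admissible. Consider BOUNDED-DOMAIN MCME on instances of width $w$ with $k=\kappa(w)$ and $\ell=0$.*

1. *Under ETH, there is no $O^*(M^{o(1)})$ algorithm.*
2. *If $\kappa(w)=o(q^w)$, then under SETH there is no $O^*(M^{1-\varepsilon})$ algorithm for any $\varepsilon>0$.*

*Proof.* Fix an arity $r$. For sufficiently large $w$, set
$$k_0=\min\{\kappa(w),q^{w-5}\},\qquad p=w-4-\lceil\log_qk_0\rceil\ge1,\qquad V(w)=(k_0-c_r)p .$$
Lemma 5 converts an $r$-CSP over $D$ with at most $V(w)$ variables into an instance with $k_0$ clusters and width $w-3$. Lemma 7 converts that into an instance with $\kappa(w)$ clusters and width $w$.

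We have $k_0=\Theta(k)$ and $p=\Theta(\log(1+q^w/k))$, so (1) gives $V(w)=\Theta(\log M)$. Since $k,w\le\log M$, the reduction takes time polynomial in $V(w)$ and the size of the CSP.

When $w$ increases by one, $k_0$ grows by at most a constant factor and $p$ grows by at most one. Hence $V(w+1)\le CV(w)$ as soon as $k_0\ge2c_r$ and $w$ is large, where $C$ depends on $q$ and $\kappa$ but not on $r$. For a CSP with sufficiently many variables $N$, we can therefore find $w$ with
$$V(w)\le N<V(w+1)\le CV(w).$$

For the first claim, view 3-SAT as a 3-CSP over $D$ and apply the reduction with width $w+1$. The resulting instance has $\log M=O(N)$, so the supposed algorithm would refute ETH.

For the second claim, we may assume $\varepsilon<1$. As $k=o(q^w)$, we eventually have $k_0=k$ and $p=\log_q(q^w/k)-O(1)$. By (1), $M=q^{(1+o(1))V(w)}$. Try all values of $N-V(w)$ variables, and apply the reduction with width $w$ to each remaining CSP. For large $N$, the total time is, up to polynomial factors,
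$$q^{N-V(w)}M^{1-\varepsilon}\le q^{N-\varepsilon V(w)/2}\le q^{(1-\varepsilon/(2C))N}.$$
The saving is independent of $r$, contradicting Proposition 1. □

Theorems 4 and 8 establish Result 2. They also complete Result 1.

**Corollary 9.** *With $w=\mathrm{tw}(G_I)$, BOUNDED-DOMAIN MCME can be solved in time $2^{O(q^w)}(n+d)$. Under ETH, it has no $O^*(2^{o(q^w)})$ algorithm, even for $k=q^w-1$ and $\ell=0$.*

*Proof.* An optimal decomposition can be computed in time $2^{O(w^3)}(n+d)$ (Bodlaender, 1996). The case $w=0$ is trivial, and for $k=1$ the columns can be optimized independently. Otherwise use Theorem 3 if $k\ge q^w$, and Theorem 4 with $M\le4^{q^w}$ if $k<q^w$.

For the lower bound, apply Theorem 8 with $\kappa(w)=q^w-1$, for which $\log M\ge q^w-1$. □

## 5. The Optimal Base for a Fixed Number of Clusters

In this section, $k\ge2$ is fixed and $\beta=q^k-\lfloor\frac{q-1}2\rfloor^k-\lceil\frac{q-1}2\rceil^k$.

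**Theorem 10.** *BOUNDED-DOMAIN MCME of width $w$ can be solved in time $\beta^ww^{O(1)}(n+d)$. Under SETH, it has no $O^*((\beta-\varepsilon)^w)$ algorithm for any $\varepsilon>0$.*

The *state* of a column $c$ is the vector $(B_1[c],\dots,B_k[c])$. For $m\in D$, let
$$\Sigma_m=\{s\in D^k:\ \min_is_i\le m\le\max_is_i\}.$$
Then $|\Sigma_m|=q^k-m^k-(q-1-m)^k$. By convexity, the maximum of this number is $\beta$, attained at $m=\lfloor(q-1)/2\rfloor$. We write $\Sigma$ for this largest set.

The algorithm will restrict each column to one set $\Sigma_m$. For the lower bound, we show that a single collection of entries can single out any state of $\Sigma$, depending on how it is distributed among the clusters.

**Lemma 11.** *There are $e_1,\dots,e_h\in D$ and, for each $s\in\Sigma$, a map $\pi_s:[h]\to[k]$ such that $s$ is the unique minimizer over $f\in D^k$ of $\sum_{j=1}^h(e_j-f_{\pi_s(j)})^2$.*

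*Proof.* It suffices to distribute the entries so that each cluster $i$ is nonempty and has mean at distance less than $1/2$ from $s_i$.

Let $z=q-1$, $m=\lfloor z/2\rfloor$ and $\Lambda=2kq\cdot z!$. For $b\in D$, let the *block* $E_b$ consist of $b$ copies of $z$ and $z-b$ zeros. It has size $z$ and mean $b$. Our collection consists of $\Lambda$ copies of $E_m$, together with $k$ *single* copies of each value in $D$.

Given $s\in\Sigma$, first give every cluster one single whose value is that cluster's coordinate of $s$. If some $s_i$ equals $m$, give all blocks to that cluster $i$. Otherwise there are $i,i'$ with $a=s_i<m<s_{i'}=b$. Regroup the entries of the blocks into
$$\Lambda\frac{b-m}{b-a}\ \text{ copies of }E_a\qquad\text{and}\qquad\Lambda\frac{m-a}{b-a}\ \text{ copies of }E_b .$$
Both numbers are integers, and the total size and sum are preserved. Give the former blocks to cluster $i$ and the latter to cluster $i'$.

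Every cluster now has exactly the desired mean, and cluster $i$ has at least $\Lambda$ entries. Put the fewer than $kq$ remaining singles into cluster $i$. Its mean changes by less than $kqz/\Lambda\le1/2$. □

Next we control the distribution of rows. Take $k$ *anchor* rows, and consider only assignments that place the $i$-th anchor in cluster $i$.

A *gadget* on rows $v_1,\dots,v_t$ consists of fresh rows and columns. All its entries lie in its fresh columns, and belong to its fresh rows, the anchors or the rows $v_j$. It *expresses* $F:[k]^t\to\mathbb Z$ with *offset* $K$ if, for every assignment of the $v_j$, its minimum cost is $F(\varphi(v_1),\dots,\varphi(v_t))+K$.

**Lemma 12.** *Every function $F:[k]^t\to\mathbb Z$ is expressed by some gadget.*

*Proof.* Expressible functions are closed under addition and under minimization over an argument. Below, we identify a row with the index of its cluster.

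A column with entry 0 in $u$ and entry 1 in $v$ expresses $[\![u=v]\!]$. Taking $v$ to be an anchor and adjusting the offset, we obtain every integer-valued unary function. Large unary costs confine an auxiliary row to any chosen nonempty set of clusters.

For $i\ne j$, confine an auxiliary row $x$ to $\{i,j\}$ and consider
$$2[\![x=u]\!]+[\![x=j]\!]-[\![u=i]\!].$$
This is nonnegative. It vanishes exactly when $u=i$ and $x=j$, or $u\ne i$ and $x=i$. A large multiple enforces this relation, which we call an $(i,j)$-switch.

Regard a row confined to $\{1,2\}$ as a bit, with cluster 1 meaning true. A $(2,1)$-switch produces the bit $[\![u=2]\!]$, and in particular negates a bit. For $i\ne2$, an $(i,2)$-switch followed by a $(2,1)$-switch produces the bit $[\![u=i]\!]$. For two bits, we can express $2\xi\eta=[\![\xi=\eta]\!]+\xi+\eta-1$.

Take an auxiliary bit $\xi_\alpha$ for every $\alpha\in[k]^t$. For any positive integer $R$, these operations express
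$$\sum_\alpha F(\alpha)\xi_\alpha+R\Big(\sum_\alpha\xi_\alpha-1\Big)^2+R\sum_{\alpha,j}2\xi_\alpha[\![v_j\ne\alpha_j]\!].$$
For large $R$, the minimum over these bits is $F(v_1,\dots,v_t)$. □

*Proof of Theorem 10.* **The algorithm.** Columns without known entries can be discarded. Round means to the nearest integer, breaking ties downwards, and let $m_c$ be the rounded mean of the known entries of column $c$.

For any assignment, it is optimal to let $B_i[c]$ be the rounded mean of the entries of cluster $i$ in $c$, whenever there are any. Some cluster mean is at most the column mean, and some is at least the column mean. Since rounding is monotone, there is an optimal solution in which every column $c$ has its state in $\Sigma_{m_c}$.

Run the recurrences from Theorem 4 on these states only, without passing to orbits. Each column has at most $\beta$ states, and each row has $k\le q^{k-1}\le\beta$ states. Each bag therefore has at most $\beta^{w+1}$ snapshots.

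**The lower bound.** Fix $r$ and take an $r$-CSP with $N$ variables over the domain $\Sigma$. We may assume that each constraint allows some tuple. Let $\gamma_s$ be the minimum value in Lemma 11. The maps $\pi_s$ are pairwise distinct, because they have distinct unique minimizers.

Create the anchors and one column per variable. Consider a constraint on columns $c_1,\dots,c_a$, where $a\le r$. For each $c_j$, add $h$ fresh *probe* rows whose entries in $c_j$ are $e_1,\dots,e_h$. On these $ah$ rows, place a gadget expressing the function $F$ defined by
$$F(\pi_{s^1},\dots,\pi_{s^a})=-\sum_{j=1}^a\gamma_{s^j}\quad\text{for each allowed tuple }(s^1,\dots,s^a),$$
and by $F=1$ on all other assignments.

By Lemma 11, the sum of $F$ and the cost of the probe entries is nonnegative. It can be made zero exactly when the states of $c_1,\dots,c_a$ form an allowed tuple.

Let $\ell$ be the sum of the gadget offsets. Each offset is nonnegative, since $F$ takes a nonpositive value. Put every pair of anchors in conflict using $\ell+1$ fresh columns. A solution of cost at most $\ell$ must then separate the anchors, so after renumbering, the $i$-th anchor lies in cluster $i$. Such a solution exists exactly when the CSP is satisfiable.

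For fixed $q$, $k$ and $r$, only finitely many gadgets occur, so the reduction is polynomial. Deleting the variable columns and the anchors leaves components of bounded size, so the width is $N+O(1)$. Proposition 1 with $b=\beta$ completes the proof. □

## 6. A Lower Bound for Real-Valued MCME

Ganian et al. (2022) solve REAL-VALUED MCME in time $O^*(2^{O(\tau\log\tau)})$ for $\tau=\mathrm{tw}(G_P)$, and also for $\tau=\mathrm{lfen}(G_I)$ when an optimal spanning tree is given. Combining the two parameters does not lead to a better exponent.

**Theorem 13.** *Under ETH, REAL-VALUED MCME has no $O^*(2^{o(\tau\log\tau)})$ algorithm for $\tau=\mathrm{tw}(G_P)+\mathrm{lfen}(G_I)$, even for $\ell=0$. The same holds if the two parameters are measured on a supplied tree-decomposition and spanning tree.*

*Proof.* Take an instance from Proposition 2 with $t\ge3$ and $m\ge1$ tuples, and set $k=t$. We build one *layer* per tuple.

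Layer $s$ has columns $X_s$ and $Y_s$. For every $a\in[t]$, it has the rows $\{X_s\mapsto a,\,X_{s+1}\mapsto a\}$ and $\{Y_s\mapsto a,\,Y_{s+1}\mapsto a\}$, where the second entries are omitted for $s=m$.

In a perfect solution, each of these columns takes every value in $[t]$ on exactly one center. Moreover, all the $X_s$ agree, and all the $Y_s$ agree. Number the centers by their $X$-values, which serve as names within each layer. Let $\pi(i)$ be the center with $Y$-value $i$. So far, $\pi$ can be any permutation.

For the tuple $(i,a,j,b)$ of layer $s$, choose $c\in[t]\setminus\{a,b\}$. Add rows $u=\{Y_s\mapsto i\}$ and $v=\{Y_s\mapsto j\}$, which must lie in clusters $\pi(i)$ and $\pi(j)$. Add a row $u'$ with list $\{a,c\}$ and a row $v'$ with list $\{b,c\}$, using the names in $X_s$. Put the pairs $uu'$, $u'v'$ and $v'v$ in conflict.

If $\pi(i)=a$ and $\pi(j)=b$, both $u'$ and $v'$ are forced into cluster $c$, which is impossible. If $\pi(i)\ne a$, assign $u'$ to $a$ and assign $v'$ to an element of $\{b,c\}\setminus\{\pi(j)\}$. The case $\pi(j)\ne b$ is symmetric. The two instances are therefore equivalent.

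Each layer is connected in $G_I$, has $O(t)$ vertices and is incident with $O(t)$ edges. The rows using any one column lie within two consecutive layers. Taking the rows of consecutive layers as bags gives a decomposition of $G_P$ of width $O(t)$.

For $G_I$, take a spanning tree of each layer and one edge between each two consecutive layers. The fundamental cycle of any other edge stays within the layers of its endpoints. Hence only $O(t)$ fundamental cycles pass through any vertex. Thus $\tau=O(t)$, and Proposition 2 applies. □

## 7. Concluding Remarks

Under ETH, the exponents for all three parameterizations considered by Ganian et al. (2022) are now determined up to constant factors, with the domain fixed in the bounded case. The constant itself remains open when $k=\Theta(q^w)$. In particular, we do not know the best $c$ for which time $O^*(c^{q^w})$ is possible at $k=q^w-1$.

The demand gadgets in Lemma 7 branch off the main chain, so the lemma does not preserve pathwidth exactly. It would be interesting to know whether the same abrupt transition occurs at $q^w$ clusters when $w$ is the pathwidth of the incidence graph.
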